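# How Much Local Partial Clique Covers Gain over Local Time Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding, a sender broadcasts to $n$ users, each of whom wants one message and knows some of the others. Agarwal and Mazumdar bounded the broadcast rate by local partial clique covers. Their programs differ in one term from the local time sharing programs of Arbabjolfaei and Kim, and they gave a directed graph on which the two recursive linear programs have values $3$ and $7/2$. We study how large this gain can be on directed graphs.

Without recursion the gain is at most a factor of $2$, and for the integer programs this factor is asymptotically attained. With recursion the gain can be polynomial. On some graphs the recursive integer program of Agarwal and Mazumdar has value $O(n^{0.631})$, while even the recursive linear program of Arbabjolfaei and Kim has value $\Omega(n^{0.863})$. For the two recursive integer programs, the largest possible separation is $s$ against $\Theta(s^2)$. For the two recursive linear programs we construct a separation of $s$ against $\Omega(s^2)$, without a matching upper bound.

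## I. Introduction

An index coding problem [4], [5] is described by a directed side information graph $\mathcal G$. Each vertex is a user who wants a message of its own and already holds the messages of its out-neighbors. The broadcast rate is the least number of transmissions per message symbol that lets every user decode.

Many upper bounds on this rate come from covering $\mathcal G$ by simple pieces. Birk and Kol [5] used cliques and partial cliques. Shanmugam, Dimakis and Langberg [13] showed that the rate need only account, for each user, for the cliques that interfere with that user. Arbabjolfaei and Kim [3] extended this *local time sharing* to partial cliques and then, recursively, to arbitrary subproblems.

In those programs a user pays the full cost of every piece that interferes with it. Agarwal and Mazumdar [1] observed that it never has to pay more than the number of interfering messages in the piece. Their example improves on the recursive bound of [3] by a factor of $7/6$. The later work with Flodin [2] notes that the improvement over earlier schemes has not been quantified asymptotically. Known comparisons suggest a small answer, since the graph-theoretic bounds studied in [14], [15] all lie within a constant factor of the fractional clique cover number.

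We show that the answer depends on recursion. The new term gains at most a factor of $2$ in the one-step programs, but it can gain a factor of $n^{0.23}$ in the recursive ones. We know of no earlier unbounded separation between the two families. The main difficulty is to bound recursive local time sharing from below, because its pieces may overlap and its depth is unrestricted.

Section II defines the programs and states the results. Section III collects some tools. Sections IV to VII prove the four theorems, and the Appendix constructs an auxiliary graph.

## II. Preliminaries and main results

### A. Notations

- $V$ is the set of users, $n=|V|$, and $\mu(S)=|S|/n$ is the *density* of $S\subseteq V$.
- $I(v)$ is the set of users whose messages $v$ does not know. It contains $v$.
- User $v$ *hears* $u$, written $v\to u$, if $u\in I(v)\setminus\{v\}$. **All graphs below are specified by these arcs**, which are the edges of the complement $\overline{\mathcal G}$.
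- User $v$ *sees* a set $S$ if $S\cap I(v)\ne\emptyset$.
- A *clique* is a clique of $\mathcal G$, that is, a set containing no arc.
- A nonempty set $S$ is a $k_S$-partial clique, where $k_S+1=\max_{v\in S}|S\cap I(v)|$.
- A *chain* of length $t$ is a sequence $v_1,\dots,v_t$ with $v_a\to v_b$ whenever $a<b$. A set is *$t$-free* if it contains no such chain.
- The lexicographic product $F\circ H$ replaces each vertex of $F$ by a copy of $H$, called a *block*. An arc of $F$ becomes all arcs from one block to the other. The $j$-fold product is $F^{\circ j}$.

We use twice the fact that a digraph with out-degrees at most $k$ can be properly colored with $2k+1$ colors. This holds because every subgraph has a vertex of total degree at most $2k$.

### B. Prior work

Fix a cost $c(S)$ for each nonempty set $S$. Both families of programs minimize $T$ over weights $\rho_S$ with $\sum_{S\ni v}\rho_S\ge1$ for every $v$. Arbabjolfaei and Kim require

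$$\sum_{S:\ v\text{ sees }S}c(S)\,\rho_S\le T\qquad(v\in V),\tag{1}$$

whereas Agarwal and Mazumdar require

$$\sum_S\min\{|S\cap I(v)|,\ c(S)\}\,\rho_S\le T\qquad(v\in V).\tag{2}$$

We write $\mathsf{AK}$ and $\mathsf{AM}$ for the two optima when $c(S)=k_S+1$ and $\rho_S\in\{0,1\}$. A subscript $f$ denotes the relaxation to $\rho_S\in[0,1]$.

A superscript $r$ denotes the recursive version. There $S$ ranges over proper subsets, $c(S)$ is the value of the same program on the subgraph induced by $S$, and a single user has value $1$. In [1], $\mathsf{AM}^r$ is called $IC_{LP}$ and $\mathsf{AM}^r_f$ is called $IC_{FLP}$.

All eight values are achievable rates [1], [3]. Each version of $\mathsf{AM}$ is at most the same version of $\mathsf{AK}$. The example in [1] has $\mathsf{AM}^r_f=3$ and $\mathsf{AK}^r_f=7/2$.

### C. Our main results

The first theorem separates the integer recursion of [1] from the fractional recursion of [3].

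**Theorem 1 (Polynomial gain).** *Let $\theta=\log_3 2$. For every sufficiently large $n=3^d$ there is a directed graph on $n$ users with*

$$\mathsf{AM}^r_f\le\mathsf{AM}^r=O(n^{\theta}\log n),\qquad \mathsf{AK}^r\ge\mathsf{AK}^r_f=\Omega\big(n^{2\theta-\theta^2}/\log n\big).$$

The two exponents are $0.6309\ldots$ and $0.8637\ldots$. If the number of users is unrestricted, the separation becomes quadratic.

**Theorem 2 (Recursive linear programs).** *For every power of two $s\ge8$ there is a directed graph with $\mathsf{AM}^r_f\le s$ and $\mathsf{AK}^r_f\ge s^2/40$.*

For the integer programs we have matching limits.

**Theorem 3 (Recursive integer programs).** *Every graph satisfies $\mathsf{AK}^r\le(2\,\mathsf{AM}^r-1)^2$. For every power of two $s\ge8$ there is a directed graph with $\mathsf{AM}^r\le s$ and $\mathsf{AK}^r>s^2/16$.*

**Theorem 4 (No recursion).** *Every graph satisfies $\mathsf{AK}\le2\,\mathsf{AM}-1$ and $\mathsf{AK}_f\le2\,\mathsf{AM}_f-1$. For every odd $s\ge3$ there is a directed graph with $\mathsf{AM}\le s$ and $\mathsf{AK}\ge2s-3$.*

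*Remark (What remains open).* Since $\mathsf{AK}^r\le n$, Theorem 3 gives $\mathsf{AK}^r/\mathsf{AM}^r\le2\sqrt n$. The best exponent of $n$ for this ratio therefore lies between $0.232$ and $1/2$. We do not know whether $\mathsf{AK}^r_f$ is bounded by any function of $\mathsf{AM}^r_f$. We also do not determine the best constant for $\mathsf{AK}_f/\mathsf{AM}_f$. The graphs in Theorems 2 to 4 are very large compared with $s$.

## III. Sharing trees and other tools

**Lemma 5.** *Let $R$ be $\mathsf{AK}^r$ or $\mathsf{AK}^r_f$.*

*(a) Suppose that a weighted cover satisfies (1) with $c=R$, where repeated sets and the set $V$ are allowed. If $R=\mathsf{AK}^r$, assume that the weights are integers. Then $R(V)\le T$.*

*(b) If each vertex of $F$ is replaced by a possibly empty block of value at most $r$, the resulting graph has value at most $rR(F)$.*

*Proof.* (a) This is clear for $n=1$. For $n>1$, let $w$ be the total weight of $V$. If $w\ge1$, then $R(V)\le T$. Otherwise divide the other weights by $1-w$, merge repeated sets, and truncate the weights at $1$. This gives $(1-w)R(V)\le T-wR(V)$.

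(b) Use induction on $|F|$. Replace each set of an optimal cover of $F$ by the union of its blocks, and apply (a). ∎

In particular, $R$ is monotone under induced subgraphs and submultiplicative under $\circ$. It does not increase when vertices are replaced by cliques. Lexicographic powers were used to amplify gaps in index coding in [6]. We need the following properties of them.

**Lemma 6.** *(a) If $F$ cannot be covered by $c$ cliques, every $c$-coloring of $F^{\circ j}$ has a monochromatic chain of length $2^j$.*

*(b) If every clique of $F$ has density at most $\eta$, every $2^j$-free set in $F^{\circ j}$ has density at most $j\eta$.*

*Proof.* Write $F^{\circ j}=F\circ F^{\circ(j-1)}$ and use induction, starting from a single vertex. Chains in two blocks joined by an arc can be concatenated.

For (a), color each block by the color of a monochromatic chain of length $2^{j-1}$ inside it. Two adjacent blocks receive the same color.

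For (b), the blocks in which the set has a chain of length $2^{j-1}$ form a clique of $F$. In each other block the set has density at most $(j-1)\eta$. ∎

The *shift graph* of Erdős and Hajnal [8] has as vertices the pairs $a<b$ from $\{1,\dots,m\}$, with arcs $(a,b)\to(b,c)$. The pairs with a given first entry form a clique, and each user sees at most two of these cliques. Hence $\mathsf{AK}^r\le2$.

On the other hand, covering the shift graph takes at least $\log_2m$ cliques. Indeed, associate with $a$ the set of cliques containing a pair that starts at $a$. A clique containing $(a,b)$ belongs to the set of $a$ and not to that of $b$, so these $m$ sets are distinct.

**Definition (Sharing tree).** A sharing tree is a finite rooted tree whose nodes are labelled by nonempty sets of users. We refer to nodes by their labels. The root is $V$, each child is a subset of its parent, and the leaves are singletons. Each non-root node has a weight $\gamma>0$, subject to the following condition:

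> For every node $S$ and every $v\in S$, the children of $S$ seen by $v$ have total weight at most $1$.

Let $\Gamma_S$ be the product of the weights on the path from the root to $S$. The *rate* $x_v$ of user $v$ is the sum of $\Gamma$ over the leaves labelled $\{v\}$.

Unfold an optimal recursive solution of (1), and give the child $S'$ of $S$ the weight $\rho_{S'}c(S')/c(S)$. By induction, this is a sharing tree in which every rate is at least $1/\mathsf{AK}^r_f$.

We prove Theorems 1 and 2 by bounding the average rate of *every* sharing tree. Their lower bounds therefore persist if local time sharing may use unequal rates inside its subproblems.

**Lemma 7.** *Let $K$ be a chain, and let $\mathcal A$ be a family of nodes none of which is an ancestor of another. Then*

$$\sum_{L\in\mathcal A:\ L\cap K\ne\emptyset}\Gamma_L\le1.$$

*In particular, $\sum_{v\in K}x_v\le1$.*

*Proof.* If a node meets $K$, its first member in $K$ sees every child that meets $K$. These children therefore have total weight at most $1$. Apply induction on the height. ∎

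To *cut* a tree at $\sigma$, where $1\le\sigma<n$, call a node *large* if it has more than $\sigma$ users and *small* otherwise. The *frontier* $\mathcal A$ consists of the small children of large nodes. If $x^L$ is the rate vector of the subtree rooted at $L$, then

$$x=\sum_{L\in\mathcal A}\Gamma_L\,x^L.\tag{3}$$

## IV. A polynomial gain (proof of Theorem 1)

We add sparse random arcs to a tournament on which recursion works well. These arcs are cheap in (2). In (1) they make almost every user pay for every large piece.

### A. Construction

Let $Q$ be the $d$-fold lexicographic power of the directed triangle. It is a tournament on $n=3^d$ users, with nested blocks of sizes $3^j$. Add each possible arc independently with probability $p=d(2/3)^d$, and put $s_0=\lceil3(3/2)^d\rceil$. With positive probability, both of the following hold.

- **(P1)** For each $j\in\{1,\dots,d\}$, every user has at most $6(3^jp+d)$ added arcs into its own block of size $3^j$.
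- **(P2)** Every set of at least $s_0$ users is seen by all but fewer than $s_0$ users.

For (P1), a binomial variable $X$ satisfies $\Pr[X\ge y]\le2^{-y}$ when $y\ge6\,\mathbb EX$. So (P1) fails with probability at most $d\,3^d2^{-6d}<1/2$.

If (P2) fails, there are two disjoint sets of size $s_0$ with no added arc from the first to the second. This has probability at most $(n^2e^{-ps_0})^{s_0}\le(9/e^3)^{ds_0}<1/2$.

Fix a graph with both properties.

### B. The upper bound

Let $r_j$ be the largest value of $\mathsf{AM}^r$ on a block of size $3^j$. Cover such a block by its three sub-blocks. A user pays at most $r_{j-1}$ for its own sub-block and at most $r_{j-1}$ for the next one. It hears the third only through added arcs. Thus $r_0=1$ and

$$r_j\le2r_{j-1}+6(3^jp+d).$$

Summing gives $r_d\le2^d+18d\,2^d+6d\,2^d=O(n^\theta\log n)$.

### C. The lower bound

Take any sharing tree and cut it at $\sigma=32s_0$. For large $d$ we have $\sigma<n$.

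We first bound the total rate inside a frontier node. Put $q=\log_23=1/\theta$. If $a\ge b\ge c\ge0$, then

$$a^q+b^q+c^q\le(a+b)^q,$$

because $(1-y)^q+2y^q$ is convex and equals $1$ at $y=0$ and at $y=1/2$.

Chains in any two of the three sub-blocks of a block can be concatenated. By induction on $d$, every nonnegative vector $y$ therefore has a chain of $Q$ of total weight at least $(\sum_vy_v^q)^{1/q}$. Lemma 7 and Hölder's inequality give

$$\sum_vx^L_v\le|L|^{1-\theta}\le\sigma^{1-\theta}\qquad(L\in\mathcal A).\tag{4}$$

It remains to bound the weight of the frontier, regardless of the depth of the tree.

**Lemma 8.** $\sum_{L\in\mathcal A}\Gamma_L\le4^{10}d$.

*Proof.* Let $S$ be a large node of size $s$. Let $K\subseteq S$ consist of the users with at least $s/8$ out-neighbors in the tournament $Q|_S$. The tournament on $S\setminus K$ has out-degrees below $s/8$, so $|S\setminus K|<s/4+1$. Hence $|K|\ge s/2$.

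There is a distribution $\nu'$ on $K$ under which each $u\in K$ is seen with probability at least $1/2$. To obtain it, apply the minimax theorem to the skew-symmetric adjacency matrix of $Q|_K$, as in [9]. The in-neighbors of each $u$ then have at least as much mass as its out-neighbors.

Choose a random user from $\nu'$ with probability $1/d$, and uniformly from $K$ otherwise. For a child $S'$ of $S$, let $\pi_{S'}$ be the probability that this user sees $S'$. There are three estimates.

1. If $|S'|>7s/8$, every member of $K$ sees $S'$, so $\pi_{S'}=1$.
2. If $S'$ is large, (P2) gives $\pi_{S'}\ge(1-1/d)(1-2s_0/s)$.
3. Always $\pi_{S'}\ge1/(2d)$. If $S'$ meets $K$, this follows from the choice of $\nu'$. Otherwise any member of $S'$ is heard by at least three quarters of $K$.

Averaging the constraints at $S$ gives $\sum_{S'}\gamma_{S'}\pi_{S'}\le1$. It follows that $\sum_{L\in\mathcal A}\Gamma_L\Pi_L\le1$, where $\Pi_L$ is the product of the numbers $\pi$ along the path to $L$.

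Before the last step of this path, a factor differs from $1$ only if the size drops to at most $7/8$ of its previous value. There are at most $\log_{8/7}n\le9d$ such steps. Over these steps, $\sum2s_0/s\le16s_0/\sigma=1/2$. Using the third estimate for the last step, we get

$$\Pi_L\ge(1-1/d)^{9d}\cdot\frac12\cdot\frac1{2d}\ge\frac1{4^{10}d}.\qquad∎$$

By (3), (4) and Lemma 8,

$$\frac n{\mathsf{AK}^r_f}\le4^{10}d\,\sigma^{1-\theta}=O\big(n^{(1-\theta)^2}\log n\big).$$

This proves Theorem 1. ∎

## V. Recursive linear programs (proof of Theorem 2)

Subsets of $Q$ of small density can be much cheaper than $Q$ itself, which limits the exponent in Theorem 1. We now replace $Q$ by a graph that stays expensive down to any prescribed density. It is a power of the following graph, constructed in the Appendix.

**Lemma 9.** *For all $\varepsilon,\eta>0$ there is a graph $F$ with $\mathsf{AK}^r_f(F)\le2+\varepsilon$ in which every clique has density at most $\eta$.*

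### A. Removing the large nodes

The next lemma combines $t$-free subsets of the frontier nodes into a single $t$-free set. The loss does not depend on the depth. Its step of selecting pieces at random and discarding conflicts is adapted from [15].

**Lemma 10.** *Suppose that every $t$-free set has density at most $\alpha$. Cut a sharing tree at $\delta n$, and let $B_L\subseteq L$ be $t$-free for each $L\in\mathcal A$. Then*

$$\sum_{L\in\mathcal A}\Gamma_L\,\mu(B_L)\le4\sqrt\alpha/\delta.$$

*Proof.* For a large child $S'$ of a large node $S$, put $p_{S'}=\gamma_{S'}|S'|/|S|$. Then $p_{S'}\le\gamma_{S'}$. Averaging the constraints over $v\in S$ gives $\sum_{S'}p_{S'}\le1$.

For $v\in S$, define $m_v(S)=g+\bar m$ recursively by

$$g=\sum_{\text{small children }L:\ v\in B_L}\gamma_L,\qquad \bar m=\sum_{\text{large children }S'\ni v}p_{S'}\,m_v(S').$$

By induction, $m_v(S)\le1$. The product of the numbers $p$ along the path to $S$ is $\Gamma_S\mu(S)$. Therefore

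$$m_v(V)\ge\delta\sum_{L\in\mathcal A:\ v\in B_L}\Gamma_L.\tag{5}$$

Working upwards, we construct for each large node $S$ a random $t$-free set $Y_S\subseteq S$ such that, for every $v\in S$,

$$\Pr[v\text{ does not see }Y_S]\ge\frac{m_v(S)}2,\qquad \Pr[v\in Y_S]\ge\frac{m_v(S)^2}{16}.\tag{6}$$

Choose at most one large child $S'$, with probabilities $p_{S'}$, and sample $Y'=Y_{S'}$. If none is chosen, put $Y'=\emptyset$. Independently, select each small child $L$ with probability $\gamma_L/2$.

The *candidates* are $Y'$ and the sets $B_L$ of the selected children. Let $Y_S$ consist of the users who lie in one candidate and see no other. No arc joins users retained from different candidates, so $Y_S$ is $t$-free.

Fix $v\in S$, and let $\ell\ge g$ be the total weight of the small children that it sees. The large children that it sees have total probability at most $1-\ell$. In particular, $\bar m\le1-\ell$. The induction hypothesis and the Cauchy–Schwarz inequality give

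$$\Pr[v\text{ does not see }Y']\ge\ell+\bar m/2,\qquad (1-\ell)\Pr[v\in Y']\ge\bar m^2/16.$$

With probability at least $1-\ell/2$, none of the small children seen by $v$ is selected. Hence $v$ does not see $Y_S$ with probability at least

$$(1-\ell/2)(\ell+\bar m/2)\ge(\ell+\bar m)/2\ge m_v(S)/2.$$

The events that $v$ is retained from the various candidates are disjoint, so

$$\Pr[v\in Y_S]\ge\Big(1-\frac\ell2\Big)\Big(\Pr[v\in Y']+\frac g2\Big(\ell+\frac{\bar m}2\Big)\Big)\ge\frac{\bar m^2}{16}+\frac{g^2}4+\frac{g\bar m}8\ge\frac{m_v(S)^2}{16}.$$

This proves (6). At the root, convexity gives

$$\alpha\ge\mathbb E\,\mu(Y_V)\ge\frac1{16}\Big(\frac1n\sum_vm_v(V)\Big)^2.$$

The lemma now follows from (5). ∎

### B. Construction

Put $t=s/2=2^j$, $D=t/2$ and $\delta=1/(11D^3)$. Choose $\alpha>0$ with $4\sqrt\alpha/\delta\le2/t^2$. By Lemmas 5, 6(b) and 9, there is a graph $H=F^{\circ j}$ with $\mathsf{AK}^r_f(H)\le t+2$ whose $t$-free sets have density at most $\alpha$.

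Let $N\ge1/\delta$ be a multiple of $|H|$. Let $X$ be the bipartite multigraph formed by $D$ independent random perfect matchings between two sets of size $N$. The probability that some $u$ vertices span at least $2u$ edges is at most

$$\binom{2N}u\binom{uD}{2u}\Big(\frac uN\Big)^{2u}\le\Big(\frac{e^3D^2u}{2N}\Big)^u.$$

For $1\le u\le N/(22D^2)$ this is at most $2^{-u}$, and these bounds sum to less than $1$. We may therefore fix $X$ so that

$$\text{every set }L\text{ of at most }\delta DN\text{ edges has at least }|L|/2\text{ endpoints.}\tag{7}$$

The users of our graph are the $n=DN$ edges of $X$. Split each matching into groups of size $|H|$, and place a copy of $H$ on each group. In addition, two users hear each other whenever they share an endpoint. Such users lie in different copies.

Covering by the copies of $H$ gives $\mathsf{AM}^r_f\le(t+2)+2(D-1)=s$.

### C. The lower bound

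Cut any sharing tree at $\delta n$. The users incident with a vertex of $X$ form a chain. Sum Lemma 7 over these $2N$ chains and use (7) to obtain

$$\sum_{L\in\mathcal A}\Gamma_L\,\mu(L)\le4/D=8/t.$$

Let $B_L=\{v:x^L_v>1/t\}$. By Lemma 7, this set is $t$-free and every $x^L_v$ is at most $1$. Any $t$-free set has density at most $\alpha$ in each copy of $H$, and hence in the whole graph. By (3) and Lemma 10,

$$\frac1n\sum_vx_v\le\frac1t\sum_{L\in\mathcal A}\Gamma_L\mu(L)+\sum_{L\in\mathcal A}\Gamma_L\mu(B_L)\le\frac8{t^2}+\frac2{t^2}.$$

Thus $\mathsf{AK}^r_f\ge t^2/10=s^2/40$. ∎

## VI. Recursive integer programs (proof of Theorem 3)

Unfold a recursive integer solution into a tree, and call the cost $r_S$ of a node its *rank*. Working downwards, keep each user in just one child and delete empty nodes, leaving the ranks unchanged. The children of each node $S$ now partition it. They satisfy (1) or (2), as appropriate, with the ranks as costs and with $T=r_S$. The leaves are singletons of rank $1$.

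We may assume that every internal child $S'$ of $S$ has $r_{S'}<r_S$. If not, replace $S'$ by its children. This preserves the constraint of every user in $S$:

- A user that paid $|S'\cap I(v)|$ for $S'$ in (2), or did not see $S'$, pays no more than before.
- A user that paid $r_{S'}\ge r_S$ saw no other child. It therefore lies in $S'$, and now pays at most $r_{S'}=r_S$.

### A. The limit on the gain

Take such a tree for (2), with root rank $s=\mathsf{AM}^r$. Call an arc $v\to u$ *light* if $u$ lies in a node $S'$ whose parent contains $v$ and for which $|S'\cap I(v)|<r_{S'}$.

For a node $S\ni v$, count $v$ itself together with the users $u$ for which $v\to u$ is made light by a node strictly below $S$. By induction, each child contributes at most its term in (2), so the count is at most $r_S$. Every user thus has at most $s-1$ outgoing light arcs. Color the users with $2s-1$ colors so that no light arc is monochromatic.

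Fix a color class $A$. For a node $S$, let $S^+$ consist of the users in $S\cap A$ who hear someone in $S\cap A$. The remaining set $S^0=(S\cap A)\setminus S^+$ is a clique, and so has value at most $1$. We claim that

$$\mathsf{AK}^r(S^+)\le2r_S-2,\tag{8}$$

where the empty set has value $0$.

This holds at leaves. At an internal node $S$, partition $S^+$ by intersecting it with the sets $(S')^+$ and $(S')^0$ of the children. By induction, the two parts from a child $S'$ together cost at most $2r_{S'}-1$.

For $v\in S^+$, let $\mathcal C\ne\emptyset$ be the family of children in which $v$ hears a member of $A$. These arcs are not light, so each $S'\in\mathcal C$ contributes $r_{S'}$ to (2). There are three cases.

1. The child containing $v$ is not in $\mathcal C$. Then $\sum_{\mathcal C}r_{S'}\le r_S-1$, and $v$ pays at most $1+\sum_{\mathcal C}(2r_{S'}-1)\le2r_S-2$.
2. That child is in $\mathcal C$, and $|\mathcal C|\ge2$. Then $v$ pays at most $\sum_{\mathcal C}(2r_{S'}-1)\le2r_S-2$.
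3. That child is the only member of $\mathcal C$. It is internal, so $v$ pays at most $2(r_S-1)-1$.

Lemma 5(a) gives (8). The sets $V^+$ and $V^0$ of all the color classes cover $V$ at total cost at most $(2s-1)^2$. This proves the first assertion.

### B. Construction

Put $t=s/4=2^j$, $T=t^2$ and $C=t^T$. Let $F$ be a shift graph that cannot be covered by $CT$ cliques. Let $H=F^{\circ(j+1)}$, so that $\mathsf{AK}^r(H)\le2t$.

We add copies of $H$ in stages, in the manner of Zykov's construction [16]. Start with $G_0=H$. To form $G_{i+1}$, take each set $Z$ of at most $2t$ users of $G_i$, and add a new copy of $H$ all of whose users hear all of $Z$. Our graph is $G_\Lambda$, where $\Lambda=(t+1)C+1$.

Covering by the copies of $H$ gives $\mathsf{AM}^r\le2t+2t=s$.

### C. The lower bound

Suppose that there is a tree for (1) with root rank at most $T$. Call a node *heavy* if its rank is at least $t$. Every other node is $t$-free. To see this, use the weights $r_{S'}/r_S$. Each user of $S$ then has rate $1/r_S$ in the subtree at $S$, and Lemma 7 applies. In particular, the root is heavy.

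At stage $i$, call a heavy node $S$

- *present* if it meets $G_i$;
- *full* if its present heavy children have total rank greater than $r_S$;
- *open* if it is present and neither it nor any ancestor is full.

An open node has at most $T/t=t$ present heavy children. Present nodes remain present, and ranks strictly decrease along heavy nodes. So the nodes that are ever open form a tree of depth less than $T$ with at most $t$ children per node. There are at most $C$ of them.

We claim that for each $i<\Lambda$, some node open at stage $i$ acquires a new present heavy child at stage $i+1$. A node can do this at most $t+1$ times, so the claim contradicts the choice of $\Lambda$.

To prove the claim, fix $i$. For each present heavy node $S$, define a set $Z_S$ of at most $2r_S/t$ users of $G_i$ as follows.

- If $S$ is full, take a minimal family of present heavy children of total rank greater than $r_S$. It has at most $r_S/t+1\le2r_S/t$ members. Pick one user of $G_i$ from each. By (1), no user of $S$ can hear all of $Z_S$.
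- Otherwise, let $Z_S$ be the union of the sets $Z_{S'}$ over the present heavy children.

Since $|Z_V|\le2t$, the next stage adds a copy $H'$ of $H$ that hears $Z_V$. No user of $H'$ lies in a full node whose proper ancestors are all open.

Suppose that the claim fails. Then each user of $H'$ descends from the root through nodes open at stage $i$ until it enters a child that is not heavy. Color the user by its last open node. This uses at most $C$ colors.

Write $H'=F\circ F^{\circ j}$. By Lemma 6(a), each block has a color class that cannot be covered by $T$ sets that are $t$-free. Assign this color to the block. Some arc of $F$ joins two blocks with the same color $S$.

Take a user of color $S$ in the tail block. It hears the entire head block, and it sees at most $T$ children of $S$. Hence the users of color $S$ in the head block are covered by at most $T$ children that are not heavy. These children are $t$-free, a contradiction.

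Therefore $\mathsf{AK}^r>T=s^2/16$. ∎

## VII. Programs without recursion (proof of Theorem 4)

Take an integer or fractional solution of (2) with value $T$. Split each chosen set $S$ into at most $2k_S+1$ cliques, each with weight $\rho_S$. If $v$ sees $S$, the number of these cliques that it sees is at most

$$\min\{|S\cap I(v)|,\ 2k_S+1\}\le2\min\{|S\cap I(v)|,\ k_S+1\}-1.$$

The original sets seen by $v$ have total weight at least $1$. So the new cover satisfies (1) with value $2T-1$. Merging repeated cliques and truncating weights at $1$ proves both inequalities.

For the example, write $s=2k+1$. Let $R$ be a tournament on $2k-1$ vertices with all out-degrees $k-1$. Let $F$ be a shift graph that cannot be covered by $16k^2+1$ cliques. The *base users* form $F\circ R$. Add two kinds of further users, whom nobody hears:

- for each pair of blocks, a user who hears exactly those blocks;
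- for each set of at most $2k$ base users, a user who hears exactly that set.

Group the blocks by their first entry in the shift graph. Each group is a $(k-1)$-partial clique. These groups, together with singletons for the added users, show that $\mathsf{AM}\le2k+1$.

Suppose that an integer cover satisfies (1) with value at most $4k-2$. Call a chosen set *big* if it contains a base user and is not a clique. There are fewer than $2k$ big sets, since otherwise a user of the second kind would pay at least $4k$.

Each big set has $k_S<4k$. The blocks meeting it therefore induce a subgraph of $F$ with out-degrees below $4k$, which is covered by $8k$ cliques. By the choice of $F$, some two adjacent blocks meet no big set.

Any two of the $4k-2$ users in these blocks are joined by an arc, so they lie in distinct chosen cliques. The added user who hears both blocks lies in none of these cliques. It pays at least $4k-1$, a contradiction. Hence $\mathsf{AK}\ge4k-1=2s-3$. ∎

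## Appendix

### A. An influence lemma

We use the Kahn–Kalai–Linial theorem in the following form [10], [12, Section 9.6]. If a Boolean function on the uniform cube has total influence at most $K$ and variance at least $w>0$, then some variable has influence at least a positive constant depending only on $K$ and $w$. The reduction below follows [7].

**Lemma 11.** *Let $g:\{0,\dots,2^k-1\}^N\to\{0,1\}$, with the uniform measure. Let $a_i$ be the fraction of lines in direction $i$ on which $g$ is not constant. Let $b_i$ be the average, over all lines in direction $i$, of the variance of $g$ on the line. If $\sum_ia_i\le K$ and $\operatorname{Var}g\ge w>0$, then $\max_ib_i\ge\tau(K,w)>0$.*

*Proof.* Sort the values along every line in a direction $j$. This preserves the mean, $a_j$ and $b_j$.

For $i\ne j$, view a slice in directions $i,j$ as a family of sets $E_y$ indexed by coordinate $i$. Its contributions to $a_i$ and $b_i$ are proportional to $|\bigcup E_y|-|\bigcap E_y|$ and $\sum_{y,y'}|E_y\triangle E_{y'}|$, respectively. Sorting makes the sets nested and keeps their sizes, so neither quantity increases. It also preserves monotonicity in direction $i$. We may therefore assume that $g$ is monotone.

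Write each coordinate in binary. Consider a nonconstant line with a fraction $p$ of ones. Flipping the $l$-th most significant bit changes $g$ with probability at most $\min\{2^{1-l},4p(1-p)\}$. The total influence of the bits is thus at most $2K$, and each bit of coordinate $i$ has influence at most $4b_i$. Apply the Kahn–Kalai–Linial theorem. ∎

### B. Proof of Lemma 9

The graph is an iterated variant of the universal graphs for local multicolorings in [11], [15].

*1) Construction.* Fix a rational $c>0$ with $2e^{8c}\le2+\varepsilon$. Take $d$ large in terms of $c$ and $\eta$, and put $\kappa=c/d\le1/8$. Consider the complete $m$-ary tree of depth $d$.

A *state* assigns a letter from $\{0,1,*\}$ to every non-root node and a sign to every leaf. Under the measure $\Pr_y$, the signs are uniform, the letters $0,1,*$ have probabilities $\frac12-y,\frac12,y$, and all choices are independent.

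A state is *typical* if every internal node has at least $(\frac12-\kappa)m$ children with letter $1$, and at most $(\frac12+2\kappa)m$ children with a nonzero letter. By Chernoff's bound, we can choose $m$ so that typical states have $\Pr_\kappa$-probability at least $1/2$.

For a state $\omega$, define two sets of (leaf, sign) pairs.

- $A(\omega)$ contains each leaf whose path from the root has only the letter $1$, paired with its sign in $\omega$.
- $C(\omega)$ contains $A(\omega)$. It also contains, with both signs, each leaf whose path has $*$ as its first letter different from $1$.

Let $\bar\omega$ be $\omega$ with all signs reversed. The graph $F_0$ has the typical states as vertices, and

$$v\to u\iff A(u)\subseteq C(\bar v).$$

There are no loops, because $A(v)$ is nonempty and disjoint from $C(\bar v)$.

*2) The value.* For a tree node $z$, let $S_z$ be the set of typical states having only the letter $1$ on the path to $z$, including $z$. If $z$ is a leaf, the two ends of any arc in $S_z$ have opposite signs at $z$. So $S_z$ has value at most $2$.

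If $z$ is internal, cover $S_z$ by the sets $S_{z'}$ of its children, each with weight $1/((\frac12-\kappa)m)$. For $u\in S_{z'}$, the set $A(u)$ contains a pair in the subtree of $z'$. Hence $v\in S_z$ can see $S_{z'}$ only if its letter at $z'$ is nonzero.

By Lemma 5(a), each level multiplies the bound on the value by at most $(1+4\kappa)/(1-2\kappa)\le1+8\kappa$. Thus $\mathsf{AK}^r_f(F_0)\le2e^{8c}\le2+\varepsilon$.

*3) The cliques.* Put $\beta=\eta/2$, and suppose that a clique $J$ has $\Pr_\kappa(J)\ge\beta$. Define a Boolean function on all states by

$$g(\omega)=1\iff A(u)\subseteq C(\omega)\text{ for some }u\in J.$$

It is monotone in each letter for the order $0<1<*$.

For $v\in J$ we have $g(v)=1$ and $g(\bar v)=0$. Both equalities survive changing any letters $*$ to $0$, since this preserves $A(v)$ and shrinks $C(\bar v)$. Hence, for $0\le y\le\kappa$,

$$\Pr\nolimits_y[g(\omega)=1,\ g(\bar\omega)=0]\ge\beta.$$

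Given the letters, $g(\omega)$ and $g(\bar\omega)$ have the same mean $p$. The event above then has conditional probability at most $\min\{p,1-p\}\le2p(1-p)$. Therefore

$$\mathbb E_y\operatorname{Var}(g\mid\text{all letters})\ge\beta/2.\tag{9}$$

Let $I_z$ be the $\Pr_y$-probability that setting the letter at $z$ to $0$ and to $*$ gives different values of $g$. By monotonicity, $\frac{\partial}{\partial y}\mathbb E_yg=\sum_zI_z$. This derivative is continuous, and its integral over $[0,\kappa]$ is at most $1$. So we can fix a dyadic rational $y\in(0,\kappa)$ with $\sum_zI_z\le2/\kappa$.

For at least $d/2$ depths $h$, the sum of $I_z$ over the nodes at depth $h$ is at most $K=4/c$. Fix such an $h$. Let $\mathcal F_h$ denote the letters at depths at most $h$, and put $g_h=\mathbb E_y[g\mid\mathcal F_h]$.

By (9), $\operatorname{Var}(g\mid\mathcal F_{h-1})$ has mean at least $\beta/2$. Since it never exceeds $1/4$, it is at least $\beta/4$ with probability at least $\beta$. Combining this with Markov's inequality, both of the following hold with probability at least $\beta/2$ over $\mathcal F_{h-1}$:

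- the conditional variance of $g$ is at least $\beta/4$;
- the conditional sum of the $I_z$ at depth $h$ is at most $2K/\beta$.

Condition on such a value of $\mathcal F_{h-1}$. Treat all the data in the subtree of a depth-$h$ node $z$ as one coordinate. These coordinates are independent and have dyadic probabilities, so they can be generated from uniform coordinates as in Lemma 11.

As coordinate $z$ varies, $g$ stays between its values with letters $0$ and $*$ at $z$. Thus $a_z$ is at most the conditional $I_z$. Lemma 11 gives a node $z$ with

$$b_z\ge\tau:=\tau(2K/\beta,\ \beta/4).$$

The number $\tau$ depends only on $c$ and $\eta$.

Let $g^0$ be $g$ with the letter at $z$ set to $0$. On every line in direction $z$, the variance of $g$ is at most the mean of $g-g^0$. Let $\Delta$ be the conditional mean of $g$ given letter $1$ at $z$, minus that given letter $0$. Then

$$\tau\le\mathbb E(g-g^0)\le\Delta/2+y.$$

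For large $d$ we have $y\le\kappa\le\tau/2$, and so $\Delta\ge\tau$. The letters $1$ and $0$ have probabilities $1/2$ and at least $1/4$. Hence $\operatorname{Var}(g_h\mid\mathcal F_{h-1})\ge\tau^2/8$ for this value of $\mathcal F_{h-1}$.

The increments of the martingale $(g_h)$ are orthogonal, so

$$\frac14\ge\operatorname{Var}g\ge\sum_{h=1}^d\mathbb E(g_h-g_{h-1})^2\ge\frac d2\cdot\frac\beta2\cdot\frac{\tau^2}8.$$

This fails for large $d$. Every clique of $F_0$ therefore has $\Pr_\kappa$-probability below $\eta/2$.

Finally, obtain $F$ by replacing each vertex of $F_0$ by a clique whose size is proportional to its rational probability under $\Pr_\kappa$. The typical states have probability at least $1/2$, so every clique of $F$ has density at most $\eta$. By Lemma 5(b), $\mathsf{AK}^r_f(F)\le2+\varepsilon$. ∎
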